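# Answering Boolean and Unary Queries over $\mathcal{EL}$ Knowledge Bases with Regular Role Chains Takes Linear Time or Is Loomis–Whitney-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Conjunctive queries (CQs) over $\mathcal{EL}$ knowledge bases with transitive roles can be answered by materialising the consequences of the data, but there can be quadratically many of these. We study when linear time suffices. We fix a data signature and a TBox in the extension of $\mathcal{EL}$ with nominals, inverse roles, self-restrictions, and regular role chains. We also fix a union of CQs, or of conjunctive two-way regular path queries, with at most one answer variable. We present a sound algorithm that runs in time linear in the data, and a decidable condition under which it is complete. Whenever the condition fails, some Boolean Loomis–Whitney join reduces in linear time to answering the query. Thus, under the triangle and hyperclique hypotheses, our algorithm is complete for every such query that can be answered in linear time. The boundary differs from acyclicity in both directions, and self-joins are unrestricted. For the empty TBox, we obtain the same classification for Boolean and unary conjunctive regular path queries over graph databases.

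## 1 Introduction

The description logics (DLs) of the $\mathcal{EL}$ family (Baader, Brandt, and Lutz 2005) are the basis of the ontology language OWL 2 EL. Much of their modelling power comes from role chains, and in particular from transitivity, which describe parthood and other kinds of reachability. The same axioms account for much of the cost of answering conjunctive queries (CQs).

In combined complexity, this cost is well understood. CQ answering is undecidable with arbitrary role chains (Krötzsch, Rudolph, and Hitzler 2007), and it is PSpace-complete with syntactically regular ones (Stefanoni et al. 2014). Stefanoni and Motik (2015) showed that it is NP-complete with transitive and reflexive roles, and they gave an algorithm intended for practical use. When the TBox and the query are fixed, the decidable cases take polynomial time. On large data, however, the degree of the polynomial matters. The algorithm by Stefanoni and Motik materialises a datalog program, and a path of $m$ assertions over a transitive role already has $m(m+1)/2$ consequences. We therefore ask which queries can be answered in time $O(m)$.

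Without a TBox, the answer is classical. Acyclic Boolean CQs take linear time (Yannakakis 1981). A CQ whose core is cyclic is at least as hard as a Loomis–Whitney join, the simplest of which is triangle detection (Brault-Baron 2013; see also Berkholz, Gerhardt, and Schweikardt 2020). Lutz and Przybyłko (2022) extended the upper bound to guarded rules, and they proved lower bounds for $\mathcal{ELI}$ and CQs without self-joins. Carmeli, Lutz, and Przybyłko (2026) studied linear time under constraints, with classifications for certain nonrecursive and frontier-guarded rules; transitivity belongs to neither class. Casel and Schmid (2021) analysed single regular path queries. The structural results for ontology-mediated queries (Barceló et al. 2019) and for conjunctions of path queries (Barceló, Romero, and Vardi 2016) concern polynomial time or fixed-parameter tractability. To the best of our knowledge, no linear-time classification is known even when the TBox consists of one transitivity axiom.

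In this paper we give such a classification for queries with at most one answer variable. It covers the logic of Stefanoni and Motik extended with regular role chains and inverse roles, arbitrary data signatures, and unions of conjunctive two-way regular path queries.

In Section 3 we present the algorithm. It computes the strongly connected components of the product of the data with a finite monoid, and it attaches their names to the individuals as additional data values. It then searches for an acyclic pattern in the enriched data that entails the query. The algorithm is sound and runs in linear time. We call a query *component-acyclic* if each of its answers has such a pattern, and we prove that this property is decidable.

In Section 4 we prove our main result: every query of this kind that is not component-acyclic is at least as hard as some Loomis–Whitney join. The reduction is unconditional. Under the triangle and hyperclique hypotheses, it shows that strongly connected components and recursive acyclic joins account for all linear-time cases. We also show that each Loomis–Whitney join is equivalent to a CQ over transitive roles, so an unconditional classification would settle the linear-time status of these joins.

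The proofs are given in the appendix.

## 2 Preliminaries

**Structures and Linear Time** A *structure* is a finite set of relational facts. It is *acyclic* if it is empty or has a tree decomposition in which each bag is the set of elements of a fact. If a structure is not acyclic, then its Gaifman graph has a chordless cycle of length at least four, or a clique that is contained in no fact (Beeri et al. 1983).

We use the RAM model with logarithmic word size. The elements of an input of size $m$ are integers of magnitude $O(m)$, so tuples of fixed length can be sorted in linear time. A problem *reduces* to another if it can be solved in linear time with at most one call, of linear size, to the other.

**Loomis–Whitney Joins** Let $[k]=\{1,\dots,k\}$. For $k\ge3$, an instance of $\mathsf{LW}_k$ consists of relations $I_i\subseteq V^{[k]\setminus\{i\}}$ for $i\in[k]$. The task is to decide whether it has a *solution*: a tuple in $V^{[k]}$ whose restriction to $[k]\setminus\{i\}$ is in $I_i$ for each $i$.

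Problem $\mathsf{LW}_3$ is triangle detection. The *triangle hypothesis* states that, for some $\varepsilon>0$, it cannot be solved in time $O(m^{1+\varepsilon})$ (Abboud and Vassilevska Williams 2014). The *hyperclique hypothesis* states that, for $k>h\geq3$ and $\varepsilon>0$, cliques of size $k$ in $h$-uniform hypergraphs on $V$ cannot be detected in time $O(|V|^{k-\varepsilon})$ (Lincoln, Vassilevska Williams, and Williams 2018). For $k\ge4$, it excludes time $O(m^{k/(k-1)-\varepsilon})$ for $\mathsf{LW}_k$.

**The DL $\mathcal{ELRIO}$** A *role* $\rho$ is a role name $R$ or its inverse $R^-$. A *TBox* $\mathcal T$ is a finite set of axioms from Table 1, where $A$, $A'$, and $B$ are atomic concepts (including $\top$ and $\bot$) and $a$ is an individual. We identify axioms with rules and use first-order semantics without the unique name assumption.

| Type | Axiom | Rule |
|---|---|---|
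| 1 | $A\sqcap A'\sqsubseteq B$ | $A(x)\wedge A'(x)\to B(x)$ |
| 2 | $\exists\rho.A\sqsubseteq B$ | $\rho(x,y)\wedge A(y)\to B(x)$ |
| 3 | $A\sqsubseteq\exists\rho.B$ | $A(x)\to\exists z.\,\rho(x,z)\wedge B(z)$ |
| 4 | $A\sqsubseteq\{a\}$ | $A(x)\to x\approx a$ |
| 5 | $\{a\}\sqsubseteq B$ | $B(a)$ |
| 6 | $A\sqsubseteq\exists R.\mathsf{Self}$ | $A(x)\to R(x,x)$ |
| 7 | $\exists R.\mathsf{Self}\sqsubseteq B$ | $R(x,x)\to B(x)$ |
| 8 | $\rho_1\cdots\rho_\ell\sqsubseteq R$ with $\ell\geq1$ | $\bigwedge_i\rho_i(y_{i-1},y_i)\to R(y_0,y_\ell)$ |

*Table 1: Normalised $\mathcal{ELRIO}$ axioms.*

For a word $w$, let $w^-$ be obtained by reversing $w$ and inverting each letter. Let $L(\rho)$ be the least languages such that $\rho\in L(\rho)$, $L(R^-)=L(R)^-$, and $L(\rho_1)\cdots L(\rho_\ell)\subseteq L(R)$ for each axiom of type 8. The TBox is *regular* if each $L(R)$ is regular and, for each $R$ in an axiom of type 7, all words in $L(R)$ have length one. We assume that a regular TBox comes with automata for these languages. The usual syntactic regularity condition allows one to compute them (Horrocks, Kutz, and Sattler 2006).

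Transitivity, reflexivity, and range restrictions are instances of types 8, 6, and 2, respectively. Hence, regular TBoxes include those of Stefanoni and Motik (2015). They also capture OWL 2 EL with regular role chains and without datatypes, keys, and the universal role.

**Queries** A fact $R(u,v)$ provides a *step* along $R$ from $u$ to $v$, and a step along $R^-$ from $v$ to $u$. A *walk* is a possibly empty sequence of consecutive steps. It is *reduced* if no step is immediately followed by the opposite step over the same fact. A word over roles and *tests* $A?$ describes a walk if its roles spell out the steps and each test holds at the element reached at that point. Tests are their own inverses. For a regular language $L$ of such words, the *path atom* $L(u,v)$ holds if a word in $L$ describes a walk from $u$ to $v$.

A *query* $q(x_0)$ is a finite disjunction of existentially quantified conjunctions of unary atoms and path atoms. Its terms are variables and individuals, and $x_0$ is its only free variable. Unions of CQs are a special case. We regard a Boolean query as one in which $x_0$ occurs only in the atom $\top(x_0)$. A *match* consists of a disjunct, a satisfying assignment, and a witnessing walk for each path atom.

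An *ontology-mediated query* (OMQ) is a triple $Q=\langle\mathcal T,\Sigma,q\rangle$, where $\mathcal T$ is a regular TBox, $\Sigma$ is a finite signature containing $\top$, and $q$ is a query. An *ABox* $\mathcal A$ is a nonempty finite set of facts over $\Sigma$. *Answering* $Q$ means listing, given $\mathcal A$, the individuals $a$ of $\mathcal A$ with $\mathcal T\cup\mathcal A\models q(a)$. The OMQ is fixed in all of our time bounds.

## 3 Answering Queries in Linear Time

Example 1 shows that, with a transitive role, acyclicity is not the right criterion.

**Example 1.** Let $\mathcal T=\{TT\sqsubseteq T\}$ and $\Sigma=\{\top,R,T\}$, and consider the following Boolean CQs.

$$
\begin{aligned}
q_1&=\exists x,y.\ R(x,y)\wedge T(x,y)\\
q_2&=\exists x,y,z.\ R(x,y)\wedge R(y,z)\wedge T(x,z)\wedge T(z,x)\\
q_3&=\exists x,y,y',z.\ R(x,y)\wedge R(y,y')\wedge R(y',z)\wedge T(x,z)\wedge T(z,x)
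\end{aligned}
$$

Query $q_1$ is acyclic, and even arborescent in the sense of Stefanoni and Motik. Yet it detects triangles in a graph with parts $V_1,V_2,V_3$: use $T$ for the edges from $V_1$ to $V_2$ and from $V_2$ to $V_3$, and use $R$ for those from $V_1$ to $V_3$.

Query $q_2$ is cyclic, but it takes linear time. For each individual $a$ on a $T$-cycle, compute its strongly connected $T$-component $[a]$. List the pairs $\langle b,[a]\rangle$ with $R(a,b)\in\mathcal A$ and the pairs $\langle b,[c]\rangle$ with $R(b,c)\in\mathcal A$, and check whether the two lists intersect.

Query $q_3$ again detects triangles: orient all edges cyclically, label them with $R$, and put a $T$-loop on each vertex of $V_1$.

We next generalise the procedure for $q_2$. We first translate an OMQ into a query over labelled graphs, and we then identify the components that need to be computed.

### 3.1 Graph Translation

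Fix a finite set of role names and a finite set of atomic concepts, called *labels*, some of which are *input labels*. A *graph* $D$ consists of a finite nonempty set of nodes, facts $A(v)$ over input labels, and facts $R(u,v)$ with $u\neq v$.

A *labelling program* consists of rules of type 1 (with any number of conjuncts), rules of type 2, and *global rules* $A(y)\to A(x)$, which spread a label to all nodes. It assigns to each node $v$ the set $\lambda_D(v)$ of its given and derived labels, including $\top$.

Let $\Gamma$ be the alphabet of triples $\langle c,\rho,c'\rangle$, where $c$ and $c'$ are sets of labels and $\rho$ is a role, and let $\langle c,\rho,c'\rangle^-=\langle c',\rho^-,c\rangle$. Such a letter is a *reading* of a step along $\rho$ from $u$ to $v$ if $c\subseteq\lambda_D(u)$ and $c'\subseteq\lambda_D(v)$. The reading is *exact* if both inclusions are equalities. Walks are read step by step.

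**Definition 1.** A *graph query* $P=\langle\Pi,q\rangle$ consists of a labelling program $\Pi$ and a query $q(x_0)$ without individuals whose path atoms use regular languages $L\subseteq\Gamma^+$. Atom $L(u,v)$ holds if some walk from $u$ to $v$ has a reading in $L$, and $A(v)$ holds if $A\in\lambda_D(v)$. We require the following.

1. Each $L$ is closed under enlarging the label sets in its letters.
2. In each graph, each answer has a match whose walks are reduced.

**Proposition 1.** *From an OMQ $Q$, one can compute a graph query $P_Q$ such that answering $Q$ and answering $P_Q$ reduce to each other.*

### 3.2 Components as Data Values

In the rest of this section we fix a graph query $P=\langle\Pi,q\rangle$. We also fix a surjective morphism $\eta$ from $\Gamma^*$ to a finite monoid $M$ such that

- $L=\eta^{-1}(\eta(L))$ for each language $L$ in $q$,
- only the empty word is mapped to $1$, and
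- $\eta(w)$ determines $\eta(w^-)$, which we write as $\eta(w)^-$.

To obtain $\eta$, take a morphism $\eta_0$ that recognises the languages in $q$ and $\{\varepsilon\}$, and map $w$ to $\langle\eta_0(w),\eta_0(w^-)\rangle$, multiplying second components in reverse order. By an *idempotent* we mean an element $e\ne1$ with $ee=e$.

A *network* consists of labelled nodes and of edges $\langle u,\mu,v\rangle$ with $\mu\in M\setminus\{1\}$. Each node has label $\top$, and each edge comes with its inverse $\langle v,\mu^-,u\rangle$. The *value* of a walk is the product of the values of its edges. We evaluate $q$ in a network by letting $L(u,v)$ hold if some walk from $u$ to $v$ has its value in $\eta(L)$. Homomorphisms of networks preserve answers.

The network $H(D)$ has the nodes of $D$, the labels $\lambda_D$, and an edge $\langle u,\eta(\gamma),v\rangle$ for each reading $\gamma$ of a step from $u$ to $v$. It has the same answers as $D$.

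**Definition 2.** Let $H$ be a finite network. The directed graph $H\times M$ has an arc from $\langle u,s\rangle$ to $\langle v,s\mu\rangle$ for each edge $\langle u,\mu,v\rangle$ and each $s\in M$. The *key* of a node $v$ is the tuple $\mathsf{key}(v)$, indexed by $M\cup\{\bullet\}$, whose entry at $\bullet$ is $v$ and whose entry at $s$ is the strongly connected component of $\langle v,s\rangle$ in $H\times M$. The structure $H^+$ contains

- $E_\mu(\mathsf{key}(u),\mathsf{key}(v))$ for each edge $\langle u,\mu,v\rangle$,
- $A(\mathsf{key}(v))$ for each label $A$ of $v$, and
- $C_e(\mathsf{key}(v))$ for each idempotent $e$ that is the value of a closed walk at $v$.

The elements of $H^+$ are the entries of the keys. Thus, $E_\mu$ has arity $2(|M|+1)$, and two facts can share just a part of a key. The next definition turns any structure over this signature back into a network. For an idempotent $e$, let $K_e=Me\cup Me^-$.

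**Definition 3.** For a structure $X$, the nodes of the network $\mathsf{net}(X)$ are the tuples that occur in place of a key in a fact of $X$. A node $\xi$ has label $\top$ and each label $A$ with $A(\xi)\in X$. The edges are the following ones and their inverses:

- a *direct edge* $\langle\xi,\mu,\zeta\rangle$ for each fact $E_\mu(\xi,\zeta)$; and
- a *jump* $\langle\xi,e,\zeta\rangle$ whenever $C_e(\xi)$ and $C_e(\zeta)$ are in $X$, and $\xi[s]=\zeta[s]$ for all $s\in K_e$.

A homomorphism from $X$ to $Y$ clearly induces one from $\mathsf{net}(X)$ to $\mathsf{net}(Y)$. Proposition 2 shows, in particular, that jumps are sound.

**Proposition 2.** *The following properties hold for each finite network $H$.*

1. *$H^+$ can be computed in linear time.*
2. *Each homomorphism $g:H\to H'$ of finite networks induces a homomorphism $H^+\to H'^+$ that maps $\mathsf{key}(v)$ to $\mathsf{key}(g(v))$.*
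3. *For each edge $\langle\mathsf{key}(u),\mu,\mathsf{key}(v)\rangle$ of $\mathsf{net}(H^+)$, network $H$ has a walk of value $\mu$ from $u$ to $v$. Hence, $\mathsf{net}(H^+)\models q(\mathsf{key}(v))$ iff $H\models q(v)$.*

### 3.3 The Query Answering Algorithm

**Definition 4.** A *certificate* for a node $v$ of $D$ consists of an acyclic structure $X$, a node $\xi$ with $\mathsf{net}(X)\models q(\xi)$, and a homomorphism $X\to H(D)^+$ that maps $\xi$ to $\mathsf{key}(v)$. Graph query $P$ is *component-acyclic* if, in each graph, each answer has a certificate. An OMQ $Q$ is component-acyclic if $P_Q$ is.

**Example 2.** Consider $q_2$ from Example 1, ignoring labels and the dummy answer variable. Role $T$ is replaced by $T^+$, and we can give all words in $T^+$ the same value $e$. If $a$ and $c$ are mutually reachable over $T$, then their keys agree on $K_e$. Hence, each match of $q_2$ yields a homomorphism from

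$$X=\{E_{\eta(R)}(\xi,\upsilon),\ E_{\eta(R)}(\upsilon,\zeta),\ C_e(\xi),\ C_e(\zeta)\},$$

where all entries are distinct except that $\xi$ and $\zeta$ agree on $K_e$. The first two facts form a tree decomposition of $X$, and the jumps between $\xi$ and $\zeta$ close the cycle of $q_2$ in $\mathsf{net}(X)$.

In general, certificates can be arbitrarily large, but their shapes form a regular tree language that depends only on $P$ and $\eta$. Our algorithm computes $\lambda_D$ and $H(D)^+$, and then propagates the states of a tree automaton for this language over the facts of $H(D)^+$. The last step is a linear-time evaluation of guarded datalog (cf. Gottlob, Grädel, and Veith 2002). Jumps are never materialised.

**Theorem 1.** *For each graph query, the nodes of a graph $D$ that have a certificate can be computed in time linear in $D$, and all of them are answers.*

An answer without a certificate, if there is one, can already be found in a graph of bounded treewidth. This gives us the following result.

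**Theorem 2.** *It is decidable whether a graph query is component-acyclic.*

## 4 Queries that Are Not Component-Acyclic

In this section we show that a single answer without a certificate gives rise to a lower bound.

For ordinary CQs, one takes the core of the query and encodes a Loomis–Whitney join into its cyclic part. We face two additional difficulties. First, a match can use arbitrarily long walks, so there is no obvious counterpart of the core. Second, the cycle that we need may pass through the names of components. These names are computed from the graph, so a reduction cannot simply choose them.

To overcome the first difficulty, we fix a network $H$ that has an answer without a certificate. We consider only the structures that map to $H^+$ injectively on each fact. In such a structure, a component name is carried along every walk whose image stays inside that component. Every sufficiently long walk can therefore be shortened by a jump. Thus, matches need only boundedly many facts, and a minimal structure exists.

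To overcome the second difficulty, we connect the nodes that ought to share their components by long paths of idempotent value. A match has too few variables to occupy every segment of such a path. We can thus cut each path at an unoccupied segment and replace the segment with a jump. What remains of the paths is acyclic, and we choose the minimal structure so that acyclic additions are harmless.

**Theorem 3.** *If a graph query $P$ is not component-acyclic, then $\mathsf{LW}_k$ reduces to answering $P$ for some $k\ge3$.*

Proposition 1 and Theorems 1–3 yield the classification.

**Theorem 4.** *Let $Q=\langle\mathcal T,\Sigma,q\rangle$ be an OMQ; that is, $\mathcal T$ is a regular $\mathcal{ELRIO}$ TBox given with its automata, and $q$ is a union of conjunctive two-way regular path queries with at most one answer variable.*

1. *It is decidable whether $Q$ is component-acyclic.*
2. *If it is, then $Q$ can be answered in time $O(|\mathcal A|)$.*
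3. *If it is not, then $\mathsf{LW}_k$ reduces to answering $Q$ for some $k\geq3$. Under the triangle and hyperclique hypotheses, there is then an $\varepsilon>0$ such that $Q$ cannot be answered in time $O(|\mathcal A|^{1+\varepsilon})$.*

The theorem holds for every choice of $\eta$, so under the hypotheses component-acyclicity does not depend on this choice. For $\mathcal T=\emptyset$, answering $Q$ is ordinary query evaluation over a graph database.

Although all predicates in an ABox are at most binary, Loomis–Whitney joins of every arity do arise.

**Proposition 3.** *For each $k\ge3$, there is an OMQ with a Boolean CQ and a TBox of $k$ transitivity axioms such that answering it and $\mathsf{LW}_k$ reduce to each other.*

## 5 Outlook

Our bounds concern data complexity, and the constants obtained from the tree automaton can be very large. Our decision procedure relies on monadic second-order logic, and we leave the exact complexity of component-acyclicity open. A syntactic test for transitive roles would be a natural step towards an implementation. It also remains open how to classify answer enumeration for several answer variables, and how functional roles and keys affect the boundary.

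## A Proof of Proposition 1

We transform $\mathcal T$ and $q$ in five steps. The use of automata in Step 1 is standard (see Ortiz, Rudolph, and Šimkus 2011). Steps 4 and 5 adapt the loop computation and the query rewriting of Bienvenu, Ortiz, and Šimkus (2015).

For a regular language $L$ over roles and tests, we use $L(x,y)\wedge A(y)\to B(x)$ as an abbreviation for the following rules of types 1 and 2. They use a fresh concept $Y_p$ for each state $p$ of an automaton for $L$.

- $A(x)\to Y_p(x)$ for each final state $p$, and $Y_p(x)\to B(x)$ for each initial state $p$.
- $\rho(x,y)\wedge Y_{p'}(y)\to Y_p(x)$ for each transition from $p$ to $p'$ on $\rho$.
- $A'(x)\wedge Y_{p'}(x)\to Y_p(x)$ for each transition from $p$ to $p'$ on $A'?$.

**Step 1: Role chains.** Treat $\bot$ as an ordinary concept, and add the disjunct $\top(x_0)\wedge\exists y.\bot(y)$ to $q$. Replace each role $\rho$ by $L(\rho)$ in $q$ and in the rules of type 2. Replace each rule $R(x,x)\to B(x)$ by the rules $S(x,x)\to B(x)$ for all role names $S$ such that $S$ or $S^-$ is in $L(R)$. Delete the rules of type 8.

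A model of the old TBox interprets $\rho$ and $L(\rho)$ identically, so it expands to a model of the new one. A model of the new TBox becomes a model of the old one if each $R$ is reinterpreted as $L(R)$. Both constructions preserve the ABox, and the old and the new query have the same answers in corresponding models. Thus, the certain answers are unchanged.

**Step 2: Nominals.** For each individual $a$ in $\mathcal T$ or $q$, introduce a fresh concept $O_a$ with the axioms $O_a(a)$ and $O_a(x)\to x\approx a$. Rewrite the other axioms of types 4 and 5 as $A(x)\to O_a(x)$ and $O_a(x)\to B(x)$. In $q$, replace $a$ by a fresh variable that is required to satisfy $O_a$.

Next, consider a path atom $L(x,y)$, a state $p$ of its automaton, and an individual $a$. Let $L_1$ be the language of words leading from an initial state to $p$, and let $L_2$ be the language of words leading from $p$ to a final state. Using fresh concepts $\mathsf{In}$ and $\mathsf{Out}$ for this triple, add the rules

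$$L_1(x,y)\wedge O_a(y)\to\mathsf{In}(x),\qquad L_2^-(x,y)\wedge O_a(y)\to\mathsf{Out}(x).$$

Replace the atom by the disjunction of itself and all its conjunctions $\mathsf{In}(x)\wedge\mathsf{Out}(y)$, and multiply out. The certain answers are unchanged, since each model can be expanded by giving the fresh concepts their least extensions. Moreover, in each model, each answer now has a match whose walks visit no instance of any $O_a$, not even as an endpoint.

We now delete the axioms $O_a(a)$ and $O_a(x)\to x\approx a$. Using a fresh role $U$ and fresh concepts $\mathsf{id}_a$, we add

- (i) $\top(x)\to\exists z.\,U(x,z)\wedge O_a(z)$ and $\mathsf{id}_a(x)\to O_a(x)$;
- (ii) $O_a(x)\wedge O_a(y)\wedge A(y)\to A(x)$ for each concept $A$ present before this addition; and
- (iii) $O_a(x)\wedge R(x,y)\wedge O_a(y)\to B(x)$ for each rule $R(x,x)\to B(x)$.

With fresh concepts, rules (ii) and (iii) can be expressed by global rules and rules of types 1 and 2.

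An *input* is now a nonempty finite set of facts over $\Sigma$ and the concepts $\mathsf{id}_a$, whose elements differ from the individuals of $Q$. It is *proper* if no element satisfies two different concepts $\mathsf{id}_a$. A proper input represents the ABox obtained by renaming each instance of $\mathsf{id}_a$ to $a$ and replacing $\mathsf{id}_a$ by $\top$. Each ABox is represented by some proper input, and both translations take linear time.

We claim that the answers correspond. A model of the old TBox and the ABox expands to a model of the new TBox and the input. Conversely, consider a model of the latter, and call two elements equivalent if they are equal or satisfy a common $O_a$. By (ii), this is an equivalence relation that respects the old concepts. By (i), each $O_a$ is exactly one class. The quotient is a model of the old TBox and the ABox, where (iii) takes care of the loops created by the quotient. A match in the quotient whose walks avoid all $O_a$ lifts to the original model, because all other classes are singletons and the variables mapped to some $O_a$ occur only in unary atoms. This proves the claim.

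**Step 3: Loops.** Introduce a concept $\mathsf{Self}_R$ for each role name $R$, and write $\mathsf{Self}_R(x)$ instead of $R(x,x)$ in the input and in the rules of types 6 and 7. Inputs then correspond to graphs. For each rule $\rho(x,y)\wedge A(y)\to B(x)$ with $\rho\in\{R,R^-\}$, add $\mathsf{Self}_R(x)\wedge A(x)\to B(x)$. In $q$, allow the test $\mathsf{Self}_R?$ wherever $R$ or $R^-$ is allowed.

A model of the old TBox becomes a model of the new one if $\mathsf{Self}_R$ is interpreted as the set of elements with an $R$-loop. Conversely, the chase of a graph with the new TBox has no loops, and adding an $R$-loop at each instance of $\mathsf{Self}_R$ turns it into a model of the old TBox. In both cases the two queries have the same answers, so the certain answers are unchanged.

**Step 4: Backtracking.** For all states $p$ and $p'$ of an automaton in $q$, introduce a concept $\mathsf{Ret}_{p,p'}$ and the following rules.

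- $\top(x)\to\mathsf{Ret}_{p,p}(x)$ and $\mathsf{Ret}_{p,p'}(x)\wedge\mathsf{Ret}_{p',p''}(x)\to\mathsf{Ret}_{p,p''}(x)$.
- $A(x)\to\mathsf{Ret}_{p,p'}(x)$ for each transition from $p$ to $p'$ on $A?$.
- $\rho(x,y)\wedge\mathsf{Ret}_{r,r'}(y)\to\mathsf{Ret}_{p,p'}(x)$ for all transitions from $p$ to $r$ on $\rho$ and from $r'$ to $p'$ on $\rho^-$.

Then add a transition from $p$ to $p'$ on $\mathsf{Ret}_{p,p'}?$. In its least extension, $\mathsf{Ret}_{p,p'}$ holds only at elements with a closed walk that takes the old automaton from $p$ to $p'$. Hence, the certain answers are unchanged. In any model of the new rules, a step followed by its opposite can be replaced, together with the tests in between, by one new test. Thus, each answer has a match with reduced walks.

**Step 5: Existential rules.** Only global rules and rules of types 1–3 remain. For a set $c$ of labels, let $\mathsf{tree}(c)$ be the chase of a single node with labels $c$, where each rule of type 3 creates one child at each node to which it applies. This tree maps homomorphically into each model, with the root sent to any given element satisfying $c$. It is definable in monadic second-order logic (MSO) in the full tree of sequences of rules of type 3, so its MSO theory is decidable (Rabin 1969).

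Let $\Pi$ contain all rules not of type 3, and the rule $\bigwedge_{A\in c}A(x)\to B(x)$ whenever the root of $\mathsf{tree}(c)$ has label $B$. For a graph $D$, let $\mathsf{can}(D)$ be obtained by attaching $\mathsf{tree}(\lambda_D(v))$ at each node $v$. The root of this tree has exactly the labels $\lambda_D(v)$, so rules of types 1–3 hold in $\mathsf{can}(D)$. If the label of a global rule occurs in one tree, then it occurs at its root, hence at all nodes of $D$, and hence everywhere. Thus, $\mathsf{can}(D)$ is a model. It maps into each model because the TBox entails $\Pi$. Consequently, $v$ is a certain answer iff $\mathsf{can}(D)\models q(v)$.

A *profile* of a disjunct of $q$ partitions its variables into blocks and assigns a set $c_\beta$ of labels to each block $\beta$. It also declares each path atom to be *inner*, in which case its variables must be in one block, or *outer*, in which case it is assigned a pair of states. The profile is *feasible* if each block $\beta$ can be mapped into $\mathsf{tree}(c_\beta)$ so that the following conditions hold.

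- If $x_0\in\beta$, then $x_0$ is mapped to the root.
- The unary and the inner atoms over $\beta$ are satisfied.
- Let $L(x,y)$ be an outer atom with states $\langle p,p'\rangle$. If $x\in\beta$, then some walk from the image of $x$ to the root leads from an initial state to $p$. If $y\in\beta$, then some walk from the root to the image of $y$ leads from $p'$ to a final state.

Feasibility is expressible in MSO and is thus decidable.

Each feasible profile contributes one disjunct to the new query. It has a variable $z_\beta$ for each block, where the block of $x_0$ provides the answer variable, and it contains $A(z_\beta)$ for each $A\in c_\beta\cup\{\top\}$. For each outer atom from block $\beta$ to block $\beta'$ with states $\langle p,p'\rangle$, it also contains $L_{p,p'}(z_\beta,z_{\beta'})$. A word is in $L_{p,p'}\subseteq\Gamma^+$ if it can be turned into a word leading from $p$ to $p'$ by replacing each letter $\langle c,\rho,c'\rangle$ with some tests from $c$, then $\rho$, and then some tests from $c'$. This language is regular and satisfies condition 1 of Definition 1.

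A match of the new query in $D$ yields a match of $q$ in $\mathsf{can}(D)$, since $\mathsf{tree}(c)$ maps into $\mathsf{can}(D)$ at each node satisfying $c$. Conversely, take a match of $q$ in $\mathsf{can}(D)$ with reduced walks, and group the variables by the tree containing their images. Call an atom inner if its walk uses no fact of $D$. Split every other walk just before its first step in $D$ and just after its last one. The middle part stays in $D$, because a reduced walk cannot enter a tree and return. We obtain a feasible profile and a match of its disjunct with reduced walks. Thus, the answers coincide, and condition 2 of Definition 1 holds.

Finally, add the disjuncts $\top(x_0)\wedge\exists y.\,\mathsf{id}_a(y)\wedge\mathsf{id}_{a'}(y)$ for all $a\neq a'$, and let $P_Q$ be the result. On graphs that come from proper inputs, its answers correspond to those of $Q$. All other graphs can be recognised in linear time, and all their nodes are answers. This gives both reductions. ∎

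## B Proofs of Proposition 2 and Theorem 1

*Proof of Proposition 2.* For property 1, the graph $H\times M$ has linear size, and its components can be computed in linear time (Tarjan 1972). To compute $C_e$, add to a copy of $H\times M$ an arc from $\langle v,e\rangle$ to $\langle v,1\rangle$ for each $v$. A path from $\langle v,1\rangle$ to $\langle v,e\rangle$ splits at the new arcs into walks of value $e$, and their concatenation again has value $e$. Hence, $v$ has a closed walk of value $e$ iff $\langle v,1\rangle$ and $\langle v,e\rangle$ are in the same component of the enlarged graph.

For property 2, homomorphism $g$ induces a homomorphism from $H\times M$ to $H'\times M$, which maps each component into a component. Labels, edges, and closed walks are preserved.

Property 3 is immediate for direct edges. Consider a jump, or the inverse of a jump, of value $e$ from $\mathsf{key}(u)$ to $\mathsf{key}(v)$. Node $u$ has a closed walk of value $e$. Since $e\in K_e=K_{e^-}$, the pairs $\langle u,e\rangle$ and $\langle v,e\rangle$ are in the same component. Hence, some walk from $u$ to $v$ has a value $s$ with $es=e$. The concatenation of the two walks has value $e$. ∎

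*Proof of Theorem 1.* A certificate for $v$ gives $\mathsf{net}(H(D)^+)\models q(\mathsf{key}(v))$, so $v$ is an answer by Proposition 2.

A *code* is a finite ordered tree with at most two children per vertex. The label of a vertex specifies a predicate of $H(D)^+$, equalities between its argument positions, the predicates of its children, and equalities between its positions and those of each child. There are finitely many labels. A code denotes the structure that has one fact per vertex and whose elements are the positions modulo the specified equalities. This structure is acyclic. Its homomorphisms to $H(D)^+$ correspond to the *assignments* of facts of $H(D)^+$ to the vertices that respect the predicates and the equalities.

Conversely, let $X$ be acyclic and let $\xi$ be a node of $\mathsf{net}(X)$. Then $X\cup\{\top(\xi)\}$ has a code whose root denotes $\top(\xi)$. To obtain it, take a tree decomposition whose bags are facts, attach the remaining facts as leaves, choose the root, and duplicate vertices to reduce the branching.

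Call a code *accepting* if it denotes a structure $X$, its root denotes a fact $\top(\xi)$, and $\mathsf{net}(X)\models q(\xi)$. This property is expressible in MSO. Indeed, equality of positions is the equivalence closure of a local relation. Each node of $\mathsf{net}(X)$ is named by a vertex and one of at most two argument tuples. Equality of nodes, labels, direct edges, and jumps are then definable, and walks of a given value amount to reachability in the product with $M$. Hence, one can compute a bottom-up tree automaton for the accepting codes (Thatcher and Wright 1968).

For each state $p$ and fact $f$ of $H(D)^+$, introduce a proposition $[p,f]$. It states that some code evaluating to $p$ has an assignment with $f$ at the root. For each list $\bar\imath$ of positions that can occur in a label, add the clause

$$[p,f]\to[p,S,\bar\imath,f[\bar\imath]],$$

where $S$ is the predicate of $f$ and $f[\bar\imath]$ lists the arguments of $f$ at $\bar\imath$. Next, consider a transition from $\langle p_1,p_2\rangle$ to $p$. Suppose that its label equates positions $\bar\jmath_l$ of the vertex with positions $\bar\imath_l$ of child $l$, whose predicate is $S_l$. For each fact $f$ that has the label's predicate and satisfies its internal equalities, add

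$$[p_1,S_1,\bar\imath_1,f[\bar\jmath_1]]\wedge[p_2,S_2,\bar\imath_2,f[\bar\jmath_2]]\to[p,f].$$

Treat vertices with fewer children analogously. By induction on codes and on derivations, $[p,f]$ is derivable iff it is true. Thus, $v$ has a certificate iff $[p,\top(\mathsf{key}(v))]$ is derivable for an accepting state $p$.

There are $O(1)$ clauses per fact, and the propositions can be numbered by sorting. All derivable propositions can then be found in linear time (Dowling and Gallier 1984). The labelling $\lambda_D$ is computed in the same way by grounding $\Pi$, with one auxiliary proposition per global rule. Proposition 2 completes the time bound. ∎

## C Proof of Theorem 2

Let $n$ be the largest number of variables, including $x_0$, in a disjunct of $q$. Each graph homomorphism $g:D'\to D$ satisfies $\lambda_{D'}(v)\subseteq\lambda_D(g(v))$, so it is also a homomorphism from $H(D')$ to $H(D)$. We call a graph a *forest* if its binary facts, viewed as undirected edges, form no cycle and include no parallel edges.

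**Lemma 1.** *For each node $v$ of a graph $D$, there are a forest $F_v$ with a distinguished root $r$ and a homomorphism $F_v\to D$ that maps $r$ to $v$, such that $\lambda_{F_v}(r)=\lambda_D(v)$.*

*Proof.* We construct a forest for each label of $v$ by induction on its derivation. For an input fact or $\top$, take a single node. For a rule of type 1, join the forests for the premises at their roots. For a rule of type 2, add a new root and one fact connecting it to the old root. For a global rule, add a new isolated root. Finally, join the forests for all labels of $v$ at their roots. The homomorphism ensures that the root has no further labels. ∎

Suppose that $v$ is an answer in $D$ without a certificate, and fix a match. Construct $D'$ from the images of the variables by adding a fresh path that copies each walk of the match. Then, at each node so obtained, attach the forest $F_u$ of the node $u$ that it copies. The natural map $D'\to D$ is a homomorphism, and $v$ is an answer in $D'$. By Proposition 2, a certificate for $v$ in $D'$ would give one in $D$, so there is none. Removing at most $n$ nodes from $D'$ leaves a forest. Hence, it suffices to look for an answer without a certificate in graphs of treewidth at most $n+1$.

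We express this condition in MSO with quantification over sets of nodes and sets of binary facts. The labels $\lambda_D$ are a monadic least fixpoint, and path atoms express reachability in a product with an automaton, so the answers are definable. Each fact of $H(D)^+$ can be named by a node or a binary fact of $D$, together with a tag from a fixed finite set. Whether a name denotes a fact is definable. So is equality of given arguments of two named facts, as this means equality of nodes or mutual reachability in $H(D)\times M$. The true propositions $[p,f]$ from Appendix B therefore form a monadic least fixpoint over names, and so having a certificate is definable.

Satisfiability of such sentences over finite graphs of a given treewidth is decidable (Courcelle 1990). ∎

## D Proof of Theorem 3

Fix a graph $D$ with an answer $v_0$ that has no certificate, and let $n$ be as in Appendix C. All constants in this section may depend on $P$ and $D$.

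Let $H$ be the subnetwork of $H(D)$ that has all nodes and labels, but only the edges arising from exact readings. By condition 1 of Definition 1, we have $H\models q(v_0)$. By Proposition 2, structure $H^+$ maps to $H(D)^+$, with each key sent to the key of the same node.

### D.1 Lifts

A *lift* is a structure $X$ with a homomorphism $\pi:X\to H^+$ that is injective on the elements of each fact. Homomorphisms between lifts are required to commute with $\pi$. Each node $\xi$ of $\mathsf{net}(X)$ lies *over* the unique $u$ with $\pi(\xi)=\mathsf{key}(u)$. The lift is *full* if, for each such $\xi$ and $u$, it contains $A(\xi)$ and $C_e(\xi)$ whenever $H^+$ contains $A(\mathsf{key}(u))$ and $C_e(\mathsf{key}(u))$, respectively.

**Lemma 2.** *Let $X$ be a lift, and suppose that $\mathsf{net}(X)$ has a walk of idempotent value $e$ from $\xi$ over $u$ to $\zeta$ over $v$. If $\mathsf{key}(u)$ and $\mathsf{key}(v)$ agree on $K_e$, then so do $\xi$ and $\zeta$.*

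*Proof.* Let the walk visit $\xi_0,\dots,\xi_\ell$ over $u_0,\dots,u_\ell$, with edge values $\mu_1,\dots,\mu_\ell$. Consider $s\in Me$, and let $s_0=s$ and $s_i=s_{i-1}\mu_i$. Then $s_\ell=se=s$. By Proposition 2, each pair $\langle u_{i-1},s_{i-1}\rangle$ reaches $\langle u_i,s_i\rangle$ in $H\times M$. By assumption, the first and the last pair are in the same component, so all pairs are. Thus,

$$\pi(\xi_{i-1}[s_{i-1}])=\pi(\xi_i[s_i])\qquad\text{for each }i\in[\ell].$$

The elements $\xi_{i-1}[s_{i-1}]$ and $\xi_i[s_i]$ occur together in a fact of $X$. This is clear if the $i$-th edge is direct or the inverse of a direct edge. Otherwise, we have $s_i\in M\mu_i\subseteq K_{\mu_i}$, so $\xi_i[s_i]=\xi_{i-1}[s_i]$, and both elements occur in $\xi_{i-1}$. Since $\pi$ is injective on each fact, the two elements are equal. Hence, $\xi[s]=\zeta[s]$.

For $s\in Me^-$, apply the same argument to the reversed walk, whose value is the idempotent $e^-$. ∎

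**Lemma 3.** *There is a constant $\ell_0$ such that, for each full lift $X$, each walk in $\mathsf{net}(X)$ can be replaced by a walk of length at most $\ell_0$ with the same endpoints and value.*

*Proof.* Take a shortest walk $\xi_0,\dots,\xi_\ell$ with the given endpoints and value, and let $\xi_i$ lie over $u_i$. Colour each pair $i<j$ by $u_i$, $u_j$, and the value of the subwalk from $\xi_i$ to $\xi_j$. The number of colours is constant. By Ramsey's theorem, if $\ell$ exceeds a suitable constant, then there are $i<j<j'$ whose three pairs have the same colour. Then $u_i=u_j=u_{j'}$, and the common value $e$ is an idempotent.

By Proposition 2, node $u_i$ has a closed walk of value $e$ in $H$. Since $X$ is full, it contains $C_e(\xi_i)$ and $C_e(\xi_{j'})$. By Lemma 2, nodes $\xi_i$ and $\xi_{j'}$ agree on $K_e$. A single jump can therefore replace the subwalk between them, which has at least two edges. This contradicts minimality. ∎

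We next allow acyclic additions to a lift $X$. Let $f$ be a fact of $H^+$. Let $Z$ be empty or a set of elements of one fact of $X$, such that all elements of $\pi(Z)$ occur in $f$. Replace each $\pi(z)$ in $f$ by $z$ for $z\in Z$, and replace each other element of $f$ by a fresh copy. Adding the resulting fact to $X$ gives a lift. We call this fact an *ear*; if $Z\ne\emptyset$, the chosen fact containing $Z$ is its *parent*.

An *extension* of $X$ is obtained by successively adding finitely many ears. Each lift has a full extension, and each extension of an acyclic lift is acyclic. Following the parents of an ear leads either to a fact of $X$, its *anchor*, or to an ear without a parent.

A lift $X$ is *successful* if $\mathsf{net}(X)\models q(\xi)$ for some $\xi$ over $v_0$. It is *good* if it has a successful extension.

**Lemma 4.** *The following properties hold.*

1. *Some lift is good, and no acyclic lift is good.*
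2. *If $X$ is good and maps homomorphically to a lift $Y$, then $Y$ is good.*
3. *There is a constant $b$ such that each good lift has a good subset of at most $b$ facts.*

*Proof.* For property 1, structure $H^+$ with the identity is a successful lift. A successful extension of an acyclic lift, composed with the homomorphism $H^+\to H(D)^+$, would be a certificate for $v_0$.

For property 2, let $h:X\to Y$ be a homomorphism. If an ear is added to $X$ along $Z$, then a copy of the same fact of $H^+$ can be added to $Y$ along $h(Z)$, and $h$ extends to the ear. By induction, a successful extension of $X$ maps to an extension of $Y$, which is then successful.

For property 3, take a successful extension $X'$ of $X$, which we can assume to be full. By Lemma 3, it has a match whose walks have length at most $\ell_0$. Each edge, variable, and unary atom of this match is justified by at most two facts. Hence, a subset of $X'$ of constant size $b$ is successful. Close this subset under parents. The result is a successful extension of its intersection with $X$. This intersection has at most $b$ facts, because each ear has at most one anchor. ∎

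### D.2 From Lifts to Graphs

**Lemma 5.** *Given a nonempty lift $X$, one can compute in linear time a graph $G$ and a homomorphism $\theta:G\to D$ with the following properties.*

1. *If $X$ is successful, then $P$ has an answer in $G$ that belongs to $\theta^{-1}(v_0)$.*
2. *If $P$ has such an answer, then $X$ is good.*

*Proof.* We construct $G$ in three stages.

*Main part.* Take the nodes of $\mathsf{net}(X)$, and let $\theta$ map each of them to the node that it lies over. For each fact $E_\mu(\xi,\zeta)$, graph $D$ has a step from $\theta(\xi)$ to $\theta(\zeta)$ whose exact reading has value $\mu$. Copy one such step between $\xi$ and $\zeta$.

*Connectors.* For each idempotent $e$, group the nodes $\xi$ with $C_e(\xi)\in X$ by their entries on $K_e$, and order each group cyclically. Let $\xi'$ be the successor of $\xi$ in its group, where possibly $\xi'=\xi$, and let $u=\theta(\xi)$ and $u'=\theta(\xi')$. By Definition 2 and Proposition 2, graph $D$ has a closed walk $w$ at $u$ and a walk $w'$ from $u$ to $u'$ whose exact readings both have value $e$. We fix these walks in advance for each triple $\langle e,u,u'\rangle$. Add a path from $\xi$ to $\xi'$, with fresh inner nodes, that copies $w^{n+1}w'$, and extend $\theta$ accordingly. We call this path a *connector*, and we call its $n+1$ copies of $w$ its *segments*.

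*Forests.* At each node $y$ constructed so far, attach a fresh copy of $F_{\theta(y)}$ from Lemma 1 by its root, and extend $\theta$.

The groups are obtained by sorting, and each connector and forest has constant size, so the construction takes linear time. The map $\theta$ is a homomorphism; in particular, $G$ has no loops. We have $\lambda_G(y)\subseteq\lambda_D(\theta(y))$ for all $y$, with equality on the main part and on the connectors.

*Property 1.* Each direct edge of $\mathsf{net}(X)$ is realised by a step of $G$ whose exact reading has the same value. Each jump of value $e$ is realised by a nonempty sequence of connectors, whose exact reading also has value $e$. Inverse edges are realised by reversed walks, and all labels are preserved. Hence, each match in $\mathsf{net}(X)$ gives a match in $G$.

*Property 2.* Take a match in $G$ that maps $x_0$ into $\theta^{-1}(v_0)$. By condition 2 of Definition 1, we can assume that its walks are reduced. The *interior* of a segment consists of its inner nodes and the trees rooted at them. The interiors of the $n+1$ segments of a connector are disjoint, so one of them contains the image of no variable. *Cut* one such segment in each connector by deleting its interior, and let $G'$ be the remaining graph.

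Graph $G'$ consists of the main part and of trees that each share at most one node with it. We construct an extension $X'$ of $X$ and a map $g$ from the nodes of $G'$ to those of $\mathsf{net}(X')$, such that $g(y)$ lies over $\theta(y)$.

- On the main part, $g$ is the identity.
- In each tree disjoint from the main part, choose a node $y$. Add a copy of $\top(\mathsf{key}(\theta(y)))$ as an ear with $Z=\emptyset$, and let $g(y)$ be its argument tuple.
- Suppose that $g(y)$ is defined and that a step of a tree leads from $y$ to a node $y'$ where $g$ is not yet defined. Let $\mu$ be the value of the exact reading of the image of this step in $D$. Add a copy of $E_\mu(\mathsf{key}(\theta(y)),\mathsf{key}(\theta(y')))$ as an ear, with $Z$ the set of entries of $g(y)$. The ear has the form $E_\mu(g(y),\zeta)$, and we let $g(y')=\zeta$.

Finally, add ears to make $X'$ full. Then $g$ maps each step of $G'$ to an edge whose value is that of the exact reading of the step's image in $D$.

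Now consider a cut segment from $y$ to $y'$ in a connector for $e$ from $\xi$ to $\xi'$. Both $g(y)$ and $g(y')$ lie over $u=\theta(\xi)$, so $X'$ contains $C_e(g(y))$ and $C_e(g(y'))$. The part of the connector before the cut gives a walk from $\xi$ to $g(y)$ that is empty or has value $e$. The part after the cut gives a walk of value $e$ from $g(y')$ to $\xi'$. Nodes $\xi$ and $\xi'$ agree on $K_e$, and hence so do the keys of $\theta(\xi)$ and $\theta(\xi')$. By Lemma 2, all of $g(y)$, $\xi$, $\xi'$, and $g(y')$ agree on $K_e$. Thus, $\mathsf{net}(X')$ contains the jump $\langle g(y),e,g(y')\rangle$ and its inverse.

Each walk of the match is reduced and has both endpoints in $G'$. If it enters the interior of a cut segment, then it can neither turn round nor enter an attached tree, so it traverses the entire segment. The walk thus consists of steps in $G'$ and of complete traversals of cut segments. It therefore yields a walk in $\mathsf{net}(X')$ whose value is that of the exact reading of its image in $D$. By condition 1 of Definition 1, this reading belongs to the language of the path atom. The unary atoms are preserved because $X'$ is full. Hence, $X'$ is successful. ∎

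### D.3 The Reduction

With Lemmas 4 and 5 in place, we can adapt the reduction for cyclic cores (Brault-Baron 2013; Berkholz, Gerhardt, and Schweikardt 2020).

Up to isomorphism, there are finitely many good lifts with at most $b$ facts, and by Lemma 4 there is at least one. Among those that are minimal in the homomorphism preorder, choose $W$ with the fewest elements.

**Lemma 6.** *If $Y$ is a good lift and $h:Y\to W$ is a homomorphism, then there is a homomorphism $\sigma:W\to Y$ such that $h\circ\sigma$ is the identity.*

*Proof.* The image of an endomorphism of $W$ is good, has at most $b$ facts, and is homomorphically equivalent to $W$. By the choice of $W$, it contains all elements of $W$. Hence, each endomorphism of $W$ is an automorphism.

By Lemma 4, lift $Y$ has a good subset with at most $b$ facts. This subset maps to $W$, so minimality gives a homomorphism $h'$ from $W$ to the subset. Take $\sigma=h'\circ(h\circ h')^{-1}$. ∎

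By Lemma 4, lift $W$ is not acyclic. We claim that, for some $k\ge3$, there is a partial map $\kappa$ from the elements of $W$ onto $[k]$ with the following properties. Here $\kappa(f)$ is the set of values that $\kappa$ takes on the elements of a fact $f$.

- (a) Each set $\kappa^{-1}(i)$ is connected in the Gaifman graph of $W$.
- (b) No fact $f$ has $\kappa(f)=[k]$.
- (c) For each $i\in[k]$, some fact $f$ has $\kappa(f)=[k]\setminus\{i\}$.

If some clique is contained in no fact, take a minimal such clique $\{z_1,\dots,z_k\}$ and let $\kappa(z_i)=i$. Then $k\geq3$, and (c) follows from minimality. Otherwise, take a chordless cycle $z_1,\dots,z_\ell$ with $\ell\ge4$, and let $k=3$ and $\kappa(z_i)=\min(i,3)$. Properties (a) and (c) are immediate, and (b) holds because no $z_i$ with $i\geq3$ is adjacent to both $z_1$ and $z_2$.

For each fact $f$ of $W$, use (b) to fix an index $i(f)\notin\kappa(f)$. Fix also a successful extension $W^*$ of $W$.

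Let $I=\langle I_1,\dots,I_k\rangle$ be an instance of $\mathsf{LW}_k$. We reject at once if some $I_i$ is empty. For a tuple $\bar a$ and an element $z$ of $W$, let $z^{\bar a}=\langle z,\bar a[\kappa(z)]\rangle$ if $\kappa(z)$ is defined, and let $z^{\bar a}=\langle z,*\rangle$ otherwise. Extend this notation to facts, and let

$$W_I=\{f^{\bar a}\mid f\in W\text{ and }\bar a\in I_{i(f)}\}.$$

The projection $h$ to first components is a homomorphism from $W_I$ to $W$ that is injective on each fact. Thus, $W_I$ is a lift of size $O(|I|)$.

Let $X$ be the following extension of $W_I$. At each fact $f'$ of $W_I$, attach a fresh copy of the ears of $W^*$ whose anchor is $h(f')$. In addition, add one copy of the ears of $W^*$ that have no anchor. Apply Lemma 5 to $X$ to obtain $G$ and $\theta$. The whole construction takes linear time.

**Lemma 7.** *Instance $I$ has a solution iff $P$ has an answer in $G$ that belongs to $\theta^{-1}(v_0)$.*

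*Proof.* $(\Rightarrow)$ For a solution $\bar a$, the map $z\mapsto z^{\bar a}$ is a homomorphism from $W$ to $W_I$. By the construction of $X$, it extends to a homomorphism from $W^*$ to $X$. Hence, $X$ is successful, and property 1 of Lemma 5 applies.

$(\Leftarrow)$ By property 2 of Lemma 5, lift $X$ is good. Since $X$ is an extension of $W_I$, lift $W_I$ is good as well. Lemma 6 provides a homomorphism $\sigma:W\to W_I$ of the form $\sigma(z)=\langle z,\alpha(z)\rangle$. For each fact $f$ of $W$, the fact $\sigma(f)$ projects to $f$, so it equals $f^{\bar a}$ for some $\bar a\in I_{i(f)}$.

Consequently, $\alpha$ agrees on any two elements of $\kappa^{-1}(i)$ that occur in a common fact. By (a), it has a single value $a_i$ on $\kappa^{-1}(i)$. For each $i$, the fact provided by (c) has $i(f)=i$, so the restriction of $\langle a_1,\dots,a_k\rangle$ to $[k]\setminus\{i\}$ belongs to $I_i$. Thus, $I$ has a solution. ∎

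We can therefore solve $\mathsf{LW}_k$ by computing $G$, listing the answers to $P$ in $G$, and checking whether $\theta$ maps one of them to $v_0$. This proves Theorem 3. ∎

## E Proof of Proposition 3

Let $\mathcal T=\{T_jT_j\sqsubseteq T_j\mid j\in[k]\}$, let $\Sigma=\{\top,A_1,\dots,A_k,T_1,\dots,T_k\}$, and let

$$q=\exists y_1,\dots,y_k.\ \bigwedge_{i\in[k]}A_i(y_i)\wedge\bigwedge_{j\in[k]}\ \bigwedge_{i,i'\in[k]\setminus\{j\}}T_j(y_i,y_{i'}).$$

Given an ABox, compute the strongly connected components of each $T_j$. For each assertion $A_i(c)$ such that $c$ lies on a $T_j$-cycle for all $j\ne i$, add to $I_i$ the tuple of the $T_j$-components of $c$ for $j\neq i$. The query is entailed iff there are such individuals $c_1,\dots,c_k$ for which, for each $j$, all $c_i$ with $i\ne j$ are in one $T_j$-component. This is the case iff $\langle I_1,\dots,I_k\rangle$ has a solution.

Conversely, given an instance of $\mathsf{LW}_k$, introduce an individual $c_{i,\bar a}$ for each $i$ and each $\bar a\in I_i$, and assert $A_i(c_{i,\bar a})$. For each $j\ne i$, connect $c_{i,\bar a}$ by $T_j$ in both directions with an individual $d_{j,\bar a[j]}$. The $T_j$-components that contain a cycle correspond to the values of coordinate $j$, so the first translation recovers the instance up to renaming. Both translations take linear time. ∎
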